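# APPROXIMATION THRESHOLDS FOR HIERARCHICAL SURVIVABLE NETWORKS WITH BOUNDED PARTIAL BACK-UP

Claude

*Autonomous unpublished manuscript*

A hierarchical survivable network serves nested classes of customers with several grades of facilities and gives some customers edge-disjoint paths. The standard heuristics build it one tier at a time, and their guarantees deteriorate with every tier. We determine whether this loss is avoidable for two classes of problems. In the first, the costs of different grades are unrelated, the customers of each tier must be interconnected, the top tier has requirements from any prescribed family, and the lower tiers add back-up requirements of bounded number and size. If P ≠ NP, the infimum of the polynomial-time approximation ratios for a fixed number $L$ of tiers is exactly $\theta+L-1$, where $\theta$ is the infimum for the top tier alone. In particular, the ratio 2 is best possible for a primary path within a spanning tree. In the second class, costs are proportional, and all requirements other than spanning connectivity at the lowest grade involve boundedly many nodes and paths. Here we give a polynomial-time approximation scheme, replacing the known ratios of 4/3 and 5/4. Finally, if neither the number of tiers nor the requirements are bounded, two customers suffice to encode the directed Steiner forest problem.

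---

Communication networks rarely treat all customers alike. Important customers receive better facilities, and the most important also receive protection against failures. Since a high-grade facility can carry low-grade traffic, a well-placed backbone does much of the work of connecting everyone else. The designer would like to exploit this sharing, but doing so couples the design problems of all the tiers.

Balakrishnan, Magnanti, and Mirchandani (1998) introduced the multi-tier survivable network design model to study this coupling. It extends the hierarchical network design problem of Current et al. (1986), which seeks a spanning tree containing a primary path between two given nodes. Building on their earlier work (Balakrishnan et al. 1994, 1996), they analyzed heuristics that solve one tier and then complete or upgrade the result. With two primary nodes they obtained a ratio of 2 for unrelated costs, and ratios of 4/3 and 5/4 for proportional costs when the base subproblem is solved exactly. Arkin and Hassin (2008) later gave exact algorithms for such base subproblems. Examples show that these ratios are tight for those heuristics. They do not tell us whether some other method could do better.

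A second stream of research considers many tiers without survivability, under the names multi-tier tree (Mirchandani 1996) and priority Steiner tree. For $L$ tiers with unrelated costs, the best guarantee we know of is the smaller of $O(\log n)$ and $L\rho$, where $\rho$ is a Steiner tree ratio (Charikar et al. 2004, Darabi Sahneh et al. 2021). Chuzhoy et al. (2008) proved $\Omega(\log\log n)$ hardness when the number of tiers grows, and Gholami and Hajiaghayi (2026) showed that the natural relaxation has a logarithmic gap. These results do not identify the best ratio for any fixed number of tiers, even two.

This paper shows that the answer depends on the cost structure. With unrelated costs, connected tiers, and bounded partial back-up, each additional tier raises the approximation threshold by exactly one, unless P = NP (Theorem 11). We can prove this without knowing the threshold of the top tier, because we convert algorithms in both directions. For priority Steiner trees, the ratio $L\rho$ falls to $\rho+L-1$, and any further improvement would improve the Steiner tree ratio itself. With proportional costs, boundedly many primary and critical nodes, and bounded requirements, the hierarchy causes no loss. The spanning version has an approximation scheme, and the version with Steiner nodes has ratio $\rho+\varepsilon$ (Theorem 6). Neither result assumes triangular costs or edge duplication.

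Section 1 defines the problem classes. Section 2 develops a decomposition method for a subproblem that combines flows with a tree, and Section 3 derives both algorithms from it. Section 4 proves the matching lower bound and treats unboundedly many tiers. Section 5 compares the results with earlier bounds.

## 1. THE MULTI-TIER PROBLEM AND ITS APPROXIMATION THRESHOLD

### 1.1. Problem Formulation

Let $G=(N,E)$ be an undirected graph, possibly with parallel edges. For $F\subseteq E$ and $W\subseteq N$, let $F[W]$ denote the edges of $F$ with both ends in $W$. An edge *crosses* $W$ if exactly one of its ends lies in $W$. For a vector $a$ and a set $F$, we write $a(F)=\sum_{e\in F}a_e$.

There are $L$ grades, with grade 1 the highest, and edge costs $c^1\ge\dots\ge c^L\ge0$. Each pair of distinct nodes has integer requirements $0\le r^1_{ij}\le\dots\le r^L_{ij}$.

**Problem [MTS].** Choose a *design* $\emptyset=H_0\subseteq H_1\subseteq\dots\subseteq H_L\subseteq E$, where $H_l$ contains $r^l_{ij}$ edge-disjoint $i$-to-$j$ paths for all $i,j,l$, so as to minimize

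$$\sum_{l=1}^{L}c^l(H_l\setminus H_{l-1}).\tag{1.1}$$

This is the edge-failure model of Balakrishnan et al. (1998). We denote its optimal value by $Z^*$. Costs are *proportional* if every $c^l$ is a positive multiple of one vector, and *unrelated* if we impose no such condition.

Let $R_l$ be the set of nodes with a positive requirement at tier $l$, and let $R_0=\emptyset$. Tier $l$ is *connected* if $r^l_{ij}\ge1$ for all distinct $i,j\in R_l$. The *threshold* of a problem class is the infimum of the ratios achieved by deterministic polynomial-time algorithms on its feasible instances.

### 1.2. Two Problem Classes

A *pattern* assigns a positive integer requirement to every pair from a set of at least two nodes. Let $\mathcal R$ be any nonempty family of patterns. Let SND($\mathcal R$) be the single-tier problem, with arbitrary graph and costs, whose requirements on $R_1$ form a pattern of $\mathcal R$. We denote its threshold by $\theta(\mathcal R)$. Jain's (2001) 2-approximation shows that $\theta(\mathcal R)\le2$.

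The all-ones patterns give the Steiner tree problem. If P ≠ NP, its threshold $\theta_{ST}$ lies between $96/95$ (Chlebík and Chlebíková 2008) and $\ln4$ (Byrka et al. 2013).

**Class MTS($\mathcal R,L,k$).** There are $L$ tiers, all connected, and the tier 1 requirements form a pattern of $\mathcal R$. Call $\{i,j\}$ a *partial back-up pair* if $r^L_{ij}>\max\{1,r^1_{ij}\}$. There are at most $k$ such pairs, and each has $r^L_{ij}\le k$.

The parameter $k$ places no limit on the number or size of the tier 1 requirements.

**Class FEW($k$).** The number of tiers is arbitrary, tier $L$ is connected, and all requirements are at most $k$. A set $P\subseteq R_L$ of at most $k$ nodes contains $R_{L-1}$ and every pair with $r^L_{ij}\ge2$.

Balakrishnan et al. (1998) name their two-tier models by the top tier and the base. The top tier is a path (SP), two or $K$ edge-disjoint paths (DP, KP), a Steiner tree (ST), or a Steiner tree with two edge-disjoint paths between the critical nodes 1 and 2 (DPST). The base is a connected spanning network with two or $K$ edge-disjoint 1-to-2 paths (DPT, KPT).

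All these models belong to MTS($\mathcal R,2,2$) for a suitable $\mathcal R$, as does the hierarchical network design (HND) problem. HND, SP-on-DPT, and DP-on-DPT also belong to FEW(2).

### 1.3. Prior Results

Besides Jain's algorithm, we use the following two results.

**Theorem 1** (Agrawal et al. 1995, Goemans and Williamson 1995). *Suppose we are given a graph with lengths $a\ge0$ and disjoint classes of nodes, each within one component. In polynomial time we can find a forest $T$ that connects each class, a laminar family $\mathcal L$ of sets each of which separates some class, and numbers $y_S\ge0$ for $S\in\mathcal L$, such that*

$$\sum_{S:\ e\text{ crosses }S}y_S\le a_e\ \text{ for every edge }e,\qquad a(T)\le2\sum_{S}y_S.$$

A *label cover* instance consists of a bipartite graph $(V_1,V_2,Q)$ without isolated nodes, an alphabet $\Sigma$, and a map $\phi_{uv}:\Sigma\to\Sigma$ for each edge $uv\in Q$, where $u\in V_1$. A labeling $\lambda$ of the nodes *satisfies* $uv$ if $\phi_{uv}(\lambda(u))=\lambda(v)$.

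**Theorem 2** (Arora et al. 1998, Raz 1998). *For every $\delta>0$ there are a fixed alphabet and a polynomial-time map from Boolean formulas $\psi$ to label cover instances with the following property. If $\psi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta$ of them.*

## 2. A DECOMPOSITION METHOD FOR FLOW + TREE PROBLEMS

Both algorithms must route a few flows through a network that also connects many terminals. If the flows are cheap, we can buy them separately. If they are expensive, duality supplies cuts that an optimal solution crosses only a few times, and dynamic programming can guess the crossing edges.

This recursive strategy is due to Traub, Vygen, and Zenklusen (2020), who used $T$-join duals to reduce Path TSP to TSP. We adapt it to capacitated flows that share edges and pay different prices for them.

Fix $G$, lengths $a\ge0$, a terminal set $R$, and $q$ commodities with prices $p^i$ satisfying $a\le p^i\le\tau a$. A *flow* $f$ assigns each edge a value in $\{-1,0,1\}$ relative to a fixed orientation, and $\partial f$ is its vector of net outflows.

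**Flow + Tree Problem $\Pi=(W,I,\mathcal P,b)$.** We are given $W\subseteq N$, an *interface* $I\subseteq W$, a partition $\mathcal P$ of $I$, and integer supply vectors $b^1,\dots,b^q$ that vanish outside $I$. A solution consists of $F\subseteq E[W]$ and flows $f^1,\dots,f^q$ on $F$ such that

- $\partial f^i=b^i$ for each $i$;
- $F$ connects each class of $\mathcal P$; and
- $F$ joins every node of $R\cap W$ to $I$.

The *price* of $e\in F$ is the largest of $a_e$ and the numbers $p^i_e$ with $f^i_e\ne0$. We minimize the total price. The *size* of $\Pi$ is $\max\{1,|I|,\|b^1\|_1,\dots,\|b^q\|_1\}$.

### 2.1. Forest Routines and Benchmarks

Our goal is to solve a problem $\Pi_0=(N,I_0,\mathcal P_0,b_0)$. We use a polynomial-time *forest routine* that, given $I\subseteq W$, returns a set $T(W,I)\subseteq E[W]$ joining every node of $R\cap W$ to $I$, whenever such a set exists.

Let $(F^*,f^*)$ be a solution of $\Pi_0$ in which every edge is joined to $I_0$. Any solution has this property after we discard the components that miss $I_0$.

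Call a pair $(W,I)$ *closed* if $I$ contains $I_0\cap W$ and every node of $W$ incident to an edge of $F^*$ that crosses $W$. Following a path toward $I_0$ until it first meets $I$ gives the following property.

**(C)** If $(W,I)$ is closed, then $F^*[W]$ joins to $I$ every node of $W$ that is a terminal or is incident to an edge of $F^*$.

We call $(F^*,f^*,\omega)$ a *benchmark* if $\omega_e$ is at least the price $p^*_e$ of each edge $e$ in this solution, and

$$a(T(W,I))\le\omega(F^*[W])\quad\text{for every closed pair }(W,I).\tag{2.1}$$

Joining $R\cap W$ to $I$ is a Steiner tree problem in the contracted graph $G[W]/I$. We solve it in one of two ways, returning the empty set if $R\cap W\subseteq I$.

**Proposition 3.** *(a) If the forest routine is a $\rho$-approximation for this Steiner tree problem, then $\omega=\rho p^*$ gives a benchmark. If $R=N$ or $R=\emptyset$, we can take $\rho=1$.*

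*(b) Suppose $\tau=1$ and the routine applies Theorem 1. Then we obtain a benchmark by setting $\omega_e=2a_e$ on the bridges of $F^*$ and $\omega_e=a_e$ on its other edges.*

**Proof.** Let $(W,I)$ be closed. By (C), $F^*[W]$ is feasible for the Steiner tree problem. This proves (a), since for $R=N$ we need only a minimum spanning tree.

For (b), let $\mu_e=2$ on the bridges of $F^*$ and $\mu_e=1$ on its other edges. Each cut produced by Theorem 1 has a side $S\subseteq W\setminus I$ that contains a terminal. Some edge of $F^*$ crosses $S$, and all such edges lie in $F^*[W]$ because the pair is closed. If there is only one, it is a bridge. So these edges have total $\mu$-weight at least 2, and

$$a(T(W,I))\le2\sum_Sy_S\le\sum_{e\in F^*[W]}\mu_ea_e.\qquad\square$$

Fix a benchmark for the rest of this section. The algorithms do not know it. Call $\Pi=(W,I,\mathcal P,b)$ *consistent* if $(W,I)$ is closed and the restriction of $(F^*,f^*)$ to $E[W]$ solves $\Pi$. The problem $\Pi_0$ is consistent.

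### 2.2. A Direct Heuristic and Its Dual Cuts

**Heuristic $\mathcal A_0$.**

*Step 1.* Compute $T(W,I)$.

*Step 2.* Apply Theorem 1 to $G[W]$ and $\mathcal P$. Let $\mathcal L_0$ be the laminar family, and let $D_0=\sum_Sy_S$.

*Step 3.* For each $i$, find a flow in $G[W]$ with supplies $b^i$ that minimizes $\sum_ea_e|f_e|$. Let $D_i$ be the minimum.

*Step 4.* Return the union of the two forests and the flows. If any step is infeasible, report failure.

Suppose $\Pi$ is consistent, and write $\Lambda=a(F^*[W])$ and $\kappa=2+q\tau$. Every step is feasible, and $D_i\le\Lambda$ for $0\le i\le q$. By (2.1), the output costs at most

$$\omega(F^*[W])+\kappa\max_{0\le i\le q}D_i.\tag{2.2}$$

For $i\ge1$, minimum cost flow duality provides node potentials $\pi$, computable in polynomial time, such that

$$D_i=\sum_{v\in W}b^i_v\pi_v-\sum_{e\in E[W]}z_e,\qquad z_{e}=\max\{0,|\pi_u-\pi_v|-a_{e}\}\ \text{ for }e=\{u,v\}.\tag{2.3}$$

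Let $\mathcal L_i$ be the chain of sets $S_t=\{v\in W:\pi_v>t\}$, for $\min\pi\le t<\max\pi$.

Let $s$ be the size of $\Pi$, let $\eta>0$, and put $M=s+\lceil s/\eta\rceil$. Call a subset of $W$ *light* if at most $M$ edges of $F^*[W]$ cross it, and *heavy* otherwise.

**Proposition 4.** *Let $\Pi$ be consistent and let $0\le i\le q$. Let $X$ be the set of edges of $F^*[W]$ that cross a light member of $\mathcal L_i$. Then $a(X)\ge D_i-\eta\Lambda$.*

**Proof.** First let $i=0$. Summing the edge constraints of Theorem 1 over $F^*[W]$ shows that the heavy sets have total $y$-value at most $\Lambda/M\le\eta\Lambda$. Every light member separates a class, so some edge of $X$ crosses it. Summing the constraints over $X$ gives the claim.

Now let $i\ge1$. By complementary slackness, an optimal flow never moves to a strictly higher potential, and it sends one unit downward on every edge with $z_e>0$. Hence at most $b^i(S_t)\le s$ edges with $z_e>0$ cross $S_t$.

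A heavy set $S_t$ is therefore crossed by at least $M-s$ edges of $F^*[W]$ with $z_e=0$. Each such edge crosses $S_t$ for an interval of values $t$ of length at most $a_e$. So the values $t$ with $S_t$ heavy have measure at most $\Lambda/(M-s)$.

If $S_t$ is light, at least $b^i(S_t)$ edges of $X$ cross it, because $F^*[W]$ carries commodity $i$. Also, $b^i(W)=0$ implies $\sum_vb^i_v\pi_v=\int b^i(S_t)\,dt$. Consequently,

$$a(X)\ \ge\sum_{e=\{u,v\}\in X}\big(|\pi_u-\pi_v|-z_{e}\big)\ \ge\int_{S_t\text{ light}}b^i(S_t)\,dt-\sum_ez_e\ \ge\ D_i-\frac{s\Lambda}{M-s}\ \ge\ D_i-\eta\Lambda.\qquad\square$$

### 2.3. The Recursive Heuristic

Let $\Pi_1$ and $\Pi_2$ be problems on disjoint node sets. Let $Y$ be a set of edges between $I_1$ and $I_2$, carrying flows $g^1,\dots,g^q$. We say that these data *compose into* $\Pi$ if

(i) $W=W_1\cup W_2$ and $I\subseteq I_1\cup I_2$;

(ii) $b^i=b_1^i+b_2^i+\partial g^i$ for every $i$; and

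(iii) the graph on $I_1\cup I_2$ formed by $Y$ and a clique on each class of $\mathcal P_1$ and $\mathcal P_2$ connects each class of $\mathcal P$ and joins each of its nodes to $I$.

In this case any solutions of $\Pi_1$ and $\Pi_2$, together with $(Y,g)$, form a solution of $\Pi$, and the costs add.

No family $\mathcal L_i$ has more than $s$ pairwise disjoint members: every member of $\mathcal L_0$ meets $I$, and the other families are chains. So every union of members of $\mathcal L_i$ is a union of at most $s$ of them, and there are $|N|^{O(s)}$ such unions.

**Heuristic $\mathcal A_{j+1}$** (for a problem $\Pi$ of size $s$).

*Step 1.* Run $\mathcal A_0$, and stop if it fails. Let $\mathcal U$ consist of $\emptyset$, $W$, and all unions of members of a single family $\mathcal L_i$. Put $s'=s+2sM$.

*Step 2.* Store the empty solution for the problem on the empty node set. Process the other problems $\Pi'$ of size at most $s'$ with node set $U\in\mathcal U$, in order of increasing $|U|$. Enumerate all compositions $(\Pi_1,\Pi_2,Y,g)$ into $\Pi'$ in which $W_1\in\mathcal U$, $W_1\ne U$, both sizes are at most $s'$, and $|Y|\le sM$. Combine the stored solution of $\Pi_1$ with the output of $\mathcal A_j$ on $\Pi_2$, when both exist. Store the cheapest result for $\Pi'$.

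*Step 3.* Return the cheaper of the solution from Step 1 and the stored solution of $\Pi$, if any.

**Theorem 5.** *Fix $q$, $\tau$, $\varepsilon\in(0,1)$, and a bound on the size of $\Pi_0$. In polynomial time we can find a solution of $\Pi_0$ that costs at most $(1+\varepsilon)\,\omega(F^*)$ for every benchmark $(F^*,f^*,\omega)$.*

**Proof.** Set $\eta=\varepsilon/(2\kappa)$ and $\beta_j=\max\{\varepsilon,\kappa(1-\eta)^j\}$. By induction on $j$, each $\mathcal A_j$ returns only feasible solutions and runs in polynomial time on problems of any fixed size. We claim that on a consistent problem its cost is at most

$$\omega(F^*[W])+\beta_j\,a(F^*[W]).\tag{2.4}$$

The theorem follows from this claim, since $\beta_j=\varepsilon$ for some constant $j$, and $a\le\omega$ on $F^*$.

For $j=0$, (2.2) implies (2.4). Now consider $\mathcal A_{j+1}$. If every $D_i\le2\eta\Lambda$, then (2.2) again suffices. Otherwise, Proposition 4 gives a family $\mathcal L_i$ with $a(X)\ge\eta\Lambda$.

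List the light members of $\mathcal L_i$ by nondecreasing cardinality. The distinct unions of initial segments of this list, together with $W$, form a chain $\emptyset=U_0\subset\dots\subset U_m=W$ in $\mathcal U$. At most $sM$ edges of $F^*[W]$ cross each $U_h$. Hence at most $2sM$ cross each *slice* $V_h=U_h\setminus U_{h-1}$.

Every edge of $X$ joins different slices. To see this, suppose $u\in S$ and $v\notin S$ for a light member $S$. By laminarity, the first listed set containing $u$ is a subset of $S$. That set contains the slice of $u$, so this slice misses $v$.

For each set $V$ of the form $U_h$ or $V_h$, define a problem $\Pi(V)$ on $V$ as follows.

- Its interface $I(V)$ consists of $I\cap V$ and the nodes of $V$ incident to an edge of $F^*[W]$ that crosses $V$.
- Its partition groups $I(V)$ by the components of $(V,F^*[V])$.
- Its supplies are the net outflows of $f^*$ restricted to $E[V]$.

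These supplies vanish outside $I(V)$, and the size is at most $s'$. The pair $(V,I(V))$ is closed because $(W,I)$ is closed. By (C), $\Pi(V)$ is consistent. For $V=U_m=W$, we use $\Pi$ itself in place of $\Pi(U_m)$.

Now take $\Pi(U_{h-1})$, $\Pi(V_h)$, and the edges of $F^*$ between these two sets, with their flows $f^*$. There are at most $sM$ such edges, and we claim that these data compose into $\Pi(U_h)$. Conditions (i) and (ii) follow from the definitions. Two nodes are connected in the graph of (iii) exactly when they are connected by $F^*[U_h]$. Each node of that graph lies in $I\cap U_h$ or is incident to an edge of $F^*$. So (iii) follows from consistency and (C).

Step 2 therefore considers this entire sequence of compositions. An edge between slices costs at most $\omega_e$, and the induction hypothesis applies to each slice. Hence the stored solution of $\Pi$ costs at most

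$$\omega(F^*[W])+\beta_j\sum_ha(F^*[V_h])\ \le\ \omega(F^*[W])+\beta_j(1-\eta)\Lambda.$$

Since $\beta_j(1-\eta)\le\beta_{j+1}$, this proves (2.4). □

## 3. HEURISTIC ANALYSIS OF MULTI-TIER PROBLEMS

### 3.1. Proportional Costs with Few Primary Nodes

When the prices of an edge are within a bounded factor of each other, Theorem 5 optimizes all tiers together. When proportional prices are far apart, little is lost by treating them separately.

**Theorem 6.** *Fix $k$ and $\varepsilon>0$. Consider the instances of FEW($k$) whose costs are proportional or satisfy $c^1\le kc^L$. If $R_L=N$, a polynomial-time algorithm finds a design of cost at most $(1+\varepsilon)Z^*$. For general $R_L$, any polynomial-time $\rho$-approximation for Steiner trees yields the ratio $\rho+\varepsilon$.*

**Proof.** We may assume $\varepsilon<1$. For each pair $\{i,j\}\subseteq P$ and each integer $1\le h\le r^L_{ij}$, create a commodity that sends $h$ units from $i$ to $j$. Its *tier* is the least $l$ with $r^l_{ij}\ge h$, and its price vector is $c^l$. There are $q\le k^3$ commodities. Let $a=c^L$ and $R=R_L$. Let $I_0$ consist of $P$ and one node of $R_L$, and let $\mathcal P_0=\{I_0\}$.

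A design gives a solution of this problem at no greater cost: take $F=H_L$, and route each tier $l$ commodity in $H_l$. Conversely, a solution gives a design of the same cost: take $H_L=F$, and for $l<L$ let $H_l$ consist of the edges used by commodities of tier at most $l$. So the optimal value is $Z^*$. If $c^1\le kc^L$, Proposition 3(a) and Theorem 5 give the ratio $(1+\varepsilon)\rho$.

Suppose instead that $c^l=t_lc^L$ for all $l$. List the multipliers $t_l$ of the commodities, together with $t_L=1$, in nonincreasing order. Split the list into groups wherever two consecutive entries differ by a factor greater than $1/\varepsilon$.

Form one Flow + Tree problem for each group, containing that group's commodities. Its lengths are $c^L$ times the least multiplier in the group, so $\tau\le\varepsilon^{-q}$. The last group keeps $R$ and $\mathcal P_0$. The other groups have no terminals and singleton classes.

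Restrict an optimal solution to each group. For every group but the last, keep only the edges used by its commodities. An edge of price $p$ is charged $p$ in the first group that keeps it, and at most $\varepsilon p,\varepsilon^2p,\dots$ in the following groups. So the optimal values of the groups sum to at most $Z^*/(1-\varepsilon)$.

Apply Proposition 3(a) and Theorem 5 to each group, and take the union of the solutions. It costs at most $\rho(1+\varepsilon)Z^*/(1-\varepsilon)$. In both cases we can take $\rho=1$ when $R_L=N$. Rescaling $\varepsilon$ completes the proof. □

### 3.2. Unrelated Costs

For unrelated costs we follow the Overlay Completion strategy of Balakrishnan et al. (1996, 1998). The analysis shows that each completion pays only once for the higher-grade edges of an optimal design. Karpinski et al. (2005) exploited a similar saving for trees with proportional costs.

**Successive Completion Heuristic.**

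*Step 1.* Find a $\rho$-approximate solution $F_1$ of the tier 1 problem, using costs $c^1$.

*Step 2.* For $l=2,\dots,L$, form the following Flow + Tree problem with $\tau=1$ and $R=R_l$. Edges of $F_{l-1}$ have length 0, and every other edge $e$ has length $c^l_e$. Each partial back-up pair $\{i,j\}\subseteq R_l$ gives a commodity of $r^l_{ij}$ units. The interface is a single class, consisting of the nodes of these pairs and one node of $R_l$. Apply Theorem 5 with the routine of Proposition 3(b), and add the resulting edges to $F_{l-1}$ to obtain $F_l$.

**Theorem 7.** *Fix $k$ and $\varepsilon\in(0,1)$. A polynomial-time $\rho$-approximation for SND($\mathcal R$) yields a polynomial-time $(1+\varepsilon)(\rho+L-1)$-approximation for MTS($\mathcal R,L,k$). If $k=0$, it yields the ratio $\rho+L-1$.*

**Proof.** Each tier $l$ requirement is at most 1, is already met by $F_1$, or belongs to a commodity. So the design is feasible.

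Among the optimal designs, choose $(H_l)$ to minimize $\sum_l|H_l|$. Let $Z_l=c^l(H_l\setminus H_{l-1})$, so that $Z^*=\sum_lZ_l$. Step 1 costs at most $\rho Z_1$.

Fix $l\ge2$, and let $F^*$ be the component of $F_{l-1}\cup H_l$ that contains $R_l$. It carries all the commodities. We claim that no edge $e\in H_{l-1}\setminus F_{l-1}$ is a bridge of $F^*$.

Suppose $e\in H_j\setminus H_{j-1}$, where $j<l$. Removing $e$ from $H_j$ alone preserves nesting and does not increase the cost. By our choice of design, it must violate a tier $j$ requirement. So $e$ lies on a simple path of $H_j$ between two nodes of $R_j$. These nodes are also connected by $F_{l-1}$, which avoids $e$. Hence $e$ lies on a cycle, as claimed.

By Proposition 3(b) and Theorem 5,

$$c^l(F_l\setminus F_{l-1})\le(1+\varepsilon)\big(c^l(H_{l-1})+2Z_l\big)\le(1+\varepsilon)(Z_1+\dots+Z_{l-1}+2Z_l).\tag{3.1}$$

Add these bounds to the cost of Step 1. Apart from the factor $1+\varepsilon$, the coefficient of $Z_1$ is at most $\rho+L-1$. For $j\ge2$, the coefficient of $Z_j$ is $2+L-j\le L\le\rho+L-1$.

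If $k=0$, the forest $T(N,I_0)$ alone solves the problem in Step 2. Inequality (2.1) then gives (3.1) without the factor $1+\varepsilon$. □

## 4. LOWER BOUNDS FOR UNRELATED COSTS

We now show that Theorem 7 cannot be improved. We construct instances in which the top tier can pass by every lower-tier customer if a formula is satisfiable. If the formula is unsatisfiable, each tier misses almost all the customers of the next.

The set system below follows Lund and Yannakakis (1994). Recursive amplification of covering gaps appears in Halperin and Krauthgamer (2003) and, for colored paths, in Couëtoux et al. (2017). Using one level of recursion per tier follows Chuzhoy et al. (2008). To obtain an exact threshold, we make every tier pay almost the full cost again, and we build the recursion on an arbitrary top-tier instance.

### 4.1. Colored Routes

A *route* in a graph with two distinguished ends is a simple path between them.

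**Proposition 8.** *Fix an integer $z\ge1$ and $\varepsilon>0$. From a formula $\psi$ we can construct, in polynomial time, a graph $\Gamma$ with two ends and an edge coloring with $\nu$ colors such that:*

*(a) every route has exactly $\nu$ edges;*

*(b) if $\psi$ is satisfiable, some route contains every color; and*

*(c) otherwise, any $z$ or fewer routes together contain at most $\varepsilon\nu$ colors.*

**Proof.** Let $K=\lceil2z/\varepsilon\rceil$, and apply Theorem 2 with $\delta=1/(2K^2)$.

We first build a graph $\Gamma_1$. Its colors are the pairs $(uv,x)$ with $uv\in Q$ and $x\in\{0,1\}^\Sigma$. For each $u\in V_1$ and label $\ell$, form a path with one edge of each color $(uv,x)$ such that $uv$ is incident to $u$ and $x_{\phi_{uv}(\ell)}=1$. For each $v\in V_2$ and label $\ell$, form a path with one edge of each color $(uv,x)$ such that $uv$ is incident to $v$ and $x_\ell=0$. Join the $|\Sigma|$ paths of each node in parallel, and join the resulting blocks in series.

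Routes of $\Gamma_1$ correspond to labelings. Every route has $\nu_1=|Q|2^{|\Sigma|}$ edges, which is also the number of colors. A labeling that satisfies all of $Q$ uses every color exactly once.

Suppose $\psi$ is unsatisfiable, and consider at most $K$ labelings $\lambda_1,\lambda_2,\dots$. For each pair $(i,j)$, using $\lambda_i$ on $V_1$ and $\lambda_j$ on $V_2$ satisfies at most a fraction $\delta$ of $Q$. So for at least half of the edges $uv$, the sets $\{\phi_{uv}(\lambda_i(u))\}_i$ and $\{\lambda_j(v)\}_j$ are disjoint. For such an edge, all the routes miss $(uv,x)$ whenever $x$ is 0 on the first set and 1 on the second. Thus

$$\text{any }K\text{ or fewer routes of }\Gamma_1\text{ miss a fraction at least }p=\tfrac12\,4^{-K}\text{ of the colors.}\tag{4.1}$$

Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by replacing each edge of color $\gamma$ with a copy of $\Gamma_1$, in which color $\sigma$ becomes $(\gamma,\sigma)$. By induction, $\Gamma_j$ satisfies (a) and (b) with $\nu_1^j$ colors. Take $\Gamma=\Gamma_h$, where $h$ is a constant with $(1-p)^{h-1}\le\varepsilon/2$.

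To prove (c), take at most $z$ routes of $\Gamma_h$. They project to routes of each $\Gamma_j$. Let $u_j$ be the fraction of the colors of $\Gamma_j$ that occur on the projected routes.

Counting occurrences with multiplicity, the average color occurs at most $z$ times, by (a). So at most a fraction $z/K\le\varepsilon/2$ of the colors occur more than $K$ times. If $\gamma$ does not occur, then no color $(\gamma,\sigma)$ occurs at the next level. If $\gamma$ occurs between 1 and $K$ times, then by (4.1) at least a fraction $p$ of the colors $(\gamma,\sigma)$ do not occur. Hence

$$u_{j+1}\le u_j-p\,(u_j-\varepsilon/2).$$

It follows that $u_h\le\varepsilon/2+(1-p)^{h-1}\le\varepsilon$. □

### 4.2. The Multi-tier Construction

Fix $L\ge2$ and an integer $m\ge4$, and put $\varepsilon=1/m$. Let $\Gamma$ be the graph of Proposition 8 for a formula $\psi$, with $z=(L+1)m$. Let $B$ be a positive integer, and let $J$ be a feasible instance of SND($\mathcal R$) with edge costs in $\{1,\dots,B\}$.

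A *tier $l$ access edge* costs 0 at grades $l,\dots,L$ and $(L+2)B$ at grades $1,\dots,l-1$. We build graphs $G_1,\dots,G_L$, each having some colored edges that we call *live*.

*Step 1.* To obtain $G_1$, replace each edge of $J$ of cost $d$ by one *bottleneck edge* followed by $d$ *bundles* in series. The bottleneck edge is free at all grades. Each bundle consists of $B$ parallel live edges, colored $1,\dots,B$.

*Step 2.* To obtain $G_{l+1}$ from $G_l$, replace each live edge of color $\gamma$ by a copy of $\Gamma$. Subdivide each edge of color $\sigma$ in this copy into a path $v_0v_1\cdots v_m$, called a *run of type* $(\gamma,\sigma)$. The edge $v_{i-1}v_i$ is live and has color $(\gamma,\sigma,i)$. For each type and each $1\le i<m$, add one *tier $l+1$ customer*. Join it by tier $l+1$ access edges to the node $v_i$ of every run of that type.

*Step 3.* In $G_L$, fix a terminal of $J$ as the root. Join it by tier $L$ access edges to all other nodes, except the tier $L$ customers and their neighbors. Give every live edge of $G_L$ the cost $(\nu m)^{-(L-1)}$ at all grades.

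Tier 1 has the requirements of $J$. For $1<l<L$, let $R_l$ consist of the terminals of $J$ and the customers of tiers at most $l$. Let $R_L$ consist of all nodes. Within $R_l$, put $r^l_{ij}=\max\{1,r^1_{ij}\}$. The result is a feasible instance of MTS($\mathcal R,L,0$). Its size is polynomial in $B$ and the sizes of $J$ and $\psi$.

The *cell* of a live edge of $G_l$ is the set of live edges of $G_L$ descended from it. An edge set *traverses* a cell if it contains a path within the cell between the cell's two ends. Every such path costs $w_l=(\nu m)^{-(l-1)}$, and $G_l$ has $B/w_l$ colors.

**Proposition 9.** *(a) If $\psi$ is satisfiable and $J$ has a solution of cost at most $B$, then some design costs $B$.*

*(b) From any design of cost $Z\le(L+1)B$ we can extract a solution of $J$ in polynomial time. If $\psi$ is unsatisfiable, this solution costs at most $Z-(L-1)(1-3\varepsilon)B$.*

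**Proof.** (a) Take a minimal solution of $J$ of cost at most $B$. It is connected and nonempty. Choose one live edge from each of its bundles, using distinct colors. Then choose the edges of all unused colors from one of these bundles. We now have exactly one live edge of each color of $G_1$.

In passing from $G_l$ to $G_{l+1}$, replace each chosen edge by the runs of a route that contains every color of $\Gamma$. This selects one run of every type, and hence one live edge of every color.

Install grade 1 on the chosen edges of $G_L$ and on the bottleneck edges. Install grade $l$ on the tier $l$ access edges. The cost is $B$, and tier 1 is satisfied. Each customer has an access edge of its own tier to a chosen run. Every remaining node has a tier $L$ access edge to the root or to a tier $L$ customer. So the design is feasible.

(b) Since $Z<(L+2)B$, the set $H_l$ contains no access edge of a tier greater than $l$. So in $H_l$, the interior of the cell of a live edge of $G_l$ can be entered only through the cell's ends.

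Let $X_l$ be the set of live edges of $G_l$ whose cells are traversed by $H_l$. These cells are edge-disjoint, so

$$w_l|X_l|\le Z\le(L+1)B.\tag{4.2}$$

Extract the edges of $J$ all of whose bundles meet $X_1$. A simple path in $H_1$ between terminals of $J$ projects to a path of extracted edges. Because of the bottleneck edges, edge-disjoint paths have edge-disjoint projections. So the extracted edges solve $J$, at cost at most $|X_1|=w_1|X_1|$.

Suppose $\psi$ is unsatisfiable. By (4.2) with $l=L$, it suffices to prove that

$$w_{l+1}|X_{l+1}|\ge w_l|X_l|+(1-3\varepsilon)B\qquad\text{for }1\le l<L.\tag{4.3}$$

For each $e\in X_l$, fix a path of $H_l$ through its cell. This path determines a route of $\Gamma$ and contributes $\nu m$ edges to $X_{l+1}$. Together these edges account for the first term on the right of (4.3).

Call a type *missed* if none of the fixed paths uses a run of that type. By (4.2), the average color of $G_l$ occurs at most $L+1$ times in $X_l$. So at least a fraction $1-\varepsilon$ of the colors $\gamma$ occur at most $z$ times. For each such $\gamma$, Proposition 8(c) shows that at least $(1-\varepsilon)\nu$ types $(\gamma,\sigma)$ are missed. Hence there are at least $(1-\varepsilon)^2\nu B/w_l$ missed types.

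For every type $(\gamma,\sigma)$, the set $X_{l+1}$ contains at least $m-1$ of the $m$ colors $(\gamma,\sigma,i)$. Otherwise, suppose the colors with indices $i<i'$ are both absent. Consider the nodes $v_i,\dots,v_{i'-1}$ of all runs of this type, together with their tier $l+1$ customers. A path in $H_{l+1}$ from one of these customers to the root must traverse a cell of color $(\gamma,\sigma,i)$ or $(\gamma,\sigma,i')$. The edges of Step 3 offer no other way out: they are unavailable if $l+1<L$, and they avoid these nodes if $l+1=L$. This contradicts feasibility.

The edges of $X_{l+1}$ in runs of missed types have not yet been counted. They contribute at least

$$(1-\varepsilon)^2\,\frac{\nu B}{w_l}\,(m-1)\,w_{l+1}=(1-\varepsilon)^3B\ge(1-3\varepsilon)B.$$

This proves (4.3). □

### 4.3. The Threshold

We cannot simply start from a hard gap instance $J$, since SND($\mathcal R$) is not known to be NP-hard to approximate up to its threshold. Instead we show that a good multi-tier algorithm either approximates $J$ well or answers satisfiability questions. In the second case, we use the answers to solve $J$ exactly.

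**Theorem 10.** *Fix $L\ge2$. Suppose a polynomial-time algorithm has constant ratio $\alpha$ on the instances of MTS($\mathcal R,L,0$) with $R_L=N$. If $\alpha<L$, then P = NP. If $\alpha\ge L$, then $\theta(\mathcal R)\le\alpha-L+1$.*

**Proof.** Since $\theta(\mathcal R)\le2$, we may assume $\alpha\le L+1$. Let $\varepsilon=1/m$ and $\beta=\alpha-(L-1)(1-3\varepsilon)$.

Let $J$ and $B$ be as in Section 4.2, and suppose $J$ has a solution of cost at most $B$. To *test* a formula $\psi$, run the algorithm on the instance built from $J$, $B$, and $\psi$.

- If the design costs more than $\alpha B$, answer "unsatisfiable."
- Otherwise, extract a solution of $J$. If it costs more than $\beta B$, answer "satisfiable."
- If the extracted solution costs at most $\beta B$, return it instead of an answer.

The first answer is correct by Proposition 9(a), and the second is correct by Proposition 9(b).

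Suppose $\alpha<L$, and choose $m$ so that $\beta<1$. Fix one feasible instance $J$ with unit costs, and let $B$ be its optimal value. The third outcome is then impossible. So the test decides satisfiability, and P = NP.

Now suppose $\alpha\ge L$, so that $\beta\ge1$. Let $J_0$ be any feasible instance of SND($\mathcal R$), with $n_0$ edges, costs $c$, and optimal value $Z_0$. Jain's algorithm solves it if $Z_0=0$. Otherwise, that algorithm provides $O(m)$ candidate values $B_0$, one of which satisfies $Z_0\le B_0\le(1+\varepsilon)Z_0$.

For each candidate, delete the edges costing more than $B_0$, and skip the candidate if this destroys feasibility. Define $J$ and $B$ by

$$\hat c_e=\lfloor mn_0c_e/B_0\rfloor+1,\qquad B=(m+1)n_0.$$

For the correct candidate, $J$ has a solution of cost at most $B$. Moreover, any edge set of $\hat c$-cost at most $\beta B$ has $c$-cost at most $\beta(1+\varepsilon)B_0\le\beta(1+\varepsilon)^2Z_0$.

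An optimal solution of $J_0$ can be computed with polynomially many satisfiability queries, by binary search on its cost followed by fixing the edges one at a time. Run this procedure for its polynomial time bound, submitting each query to the test. Stop early if a test returns a solution.

For the correct candidate, either we obtain a solution of cost at most $\beta(1+\varepsilon)^2Z_0$, or every query is answered correctly and we obtain an optimal solution. Output the cheapest feasible solution found over all candidates. Thus $\theta(\mathcal R)\le\beta(1+\varepsilon)^2$, and this bound tends to $\alpha-L+1$ as $m$ grows. □

Theorems 7 and 10 together establish our main result.

**Theorem 11.** *Assume P ≠ NP. For every nonempty family $\mathcal R$ of patterns and all fixed $L\ge2$ and $k\ge0$, the threshold of MTS($\mathcal R,L,k$) with unrelated costs is exactly*

$$\theta(\mathcal R)+L-1.$$

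*The same holds if the design must span all nodes.*

**Corollary 12.** *Assume P ≠ NP and unrelated costs. The HND, DP-on-DPT, KP-on-KPT, and SP-on-DPT problems have threshold 2. The ST-on-DPT and DPST-on-DPT problems have threshold $1+\theta_{ST}$. For fixed $L$, the $L$-level priority Steiner tree problem has threshold $\theta_{ST}+L-1$.*

**Proof.** Two-node patterns have threshold 1, by minimum cost flow. The DPST patterns have threshold $\theta_{ST}$. The upper bound is Theorem 6 with $L=1$. For the lower bound, attach a new terminal to a terminal of a Steiner instance by two free edges, and make these two nodes critical. Theorem 11 now covers every model without partial back-up.

For SP-on-DPT and ST-on-DPT, Theorem 7 gives the upper bounds. For the lower bounds, take a spanning instance without back-up. Add an edge between two primary nodes that is free at grade 2 and prohibitively expensive at grade 1, and make these nodes critical. This edge supplies the back-up path. It has no other use, since tier 1 already connects its ends. □

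### 4.4. Unboundedly Many Tiers

When all requirements are at most one, an $O(\log n)$ ratio is available however many tiers there are (Charikar et al. 2004, Gholami and Hajiaghayi 2026). Large partial back-up requirements rule out such a guarantee under a standard complexity assumption.

In the *directed Steiner forest* problem, we are given a digraph $(V,A)$ with arc costs and pairs $(s_l,t_l)$, $1\le l\le L$. We seek a cheapest arc set containing a directed $s_l$-to-$t_l$ path for each $l$. We simulate directions with saturated edges, in the spirit of Lando and Nutov (2009) and Chakrabarty et al. (2013).

**Theorem 13.** *Directed Steiner forest with $L$ pairs has an approximation-preserving reduction to [MTS] with $L$ tiers, unrelated costs, and positive requirements for only one pair of nodes. Hence, when $L$ and the requirements are part of the input, this case has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation for any $\varepsilon\in(0,1)$, unless NP has quasi-polynomial-time algorithms.*

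**Proof.** Add nodes 1 and 2 to $V$. A *link* from $u$ to $v$ consists of three new free edges forming the path $1$-$v$-$u$-$2$. Replace each arc $e=(u,v)$ by new nodes $x_e$ and $y_e$, a link from $u$ to $x_e$, a link from $y_e$ to $v$, and a *paid* edge $\{x_e,y_e\}$. The paid edge has the cost of $e$ at all grades.

Add tier $l$ access edges $\{1,s_l\}$ and $\{t_l,2\}$. For $l<L$, also add tier $l+1$ access edges $\{s_l,2\}$ and $\{1,t_l\}$. Here the nonzero cost of an access edge exceeds the total arc cost. We may therefore assume that every design installs all link edges at grade 1 and each access edge at the grade of its tier. Set $r^l_{12}=2|A|+2(l-1)+1$.

At tier $l$, send one unit along the path of each link. For each $j<l$, also send one unit along each of $1$-$s_j$-$2$ and $1$-$t_j$-$2$. This flow has value $r^l_{12}-1$, so the requirement holds exactly when $H_l$ contains an augmenting path.

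Such a path must begin with $\{1,s_l\}$ and end with $\{t_l,2\}$. In between, it can use the middle edge of a link from $u$ to $v$ only in the direction from $u$ to $v$. It can enter $y_e$ only from $x_e$. So an augmenting path exists exactly when the arcs whose paid edges lie in $H_l$ contain a directed $s_l$-to-$t_l$ path.

Since paid edges cost the same at every grade, solutions correspond in both directions at equal cost. The last assertion follows from the same hardness bound for directed Steiner forest (Dodis and Khanna 1999). □

## 5. CONCLUSION

We have determined the approximation thresholds of two classes of hierarchical survivable network problems. Table I compares them with the guarantees that follow from Balakrishnan et al. (1994, 1998) and Charikar et al. (2004).

**Table I.** Earlier Guarantees and Exact Thresholds (Assuming P ≠ NP)

| Problem | Costs | Earlier guarantee* | Threshold |
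|---|---|---|---|
| HND, DP-on-DPT, KP-on-KPT with fixed $K$ | Proportional | 4/3 | 1 |
| SP-on-DPT | Proportional | 4/3 (5/4 if triangular) | 1 |
| HND, DP-on-DPT, KP-on-KPT, SP-on-DPT | Unrelated | 2 | 2 |
| ST-on-DPT, DPST-on-DPT | Unrelated | $1+\rho$ | $1+\theta_{ST}$ |
| Priority Steiner tree with fixed $L$ | Unrelated | $L\rho$ | $\theta_{ST}+L-1$ |

\*Here $\rho$ is the ratio available for the top tier, and spanning base subproblems are assumed to be solved exactly.

For the unrelated cost models, completing one tier after another is asymptotically optimal among all polynomial-time methods. For the proportional cost models with few primary nodes, the earlier losses can be removed. The exponent in the running time of our scheme grows very quickly with $k$ and $1/\varepsilon$, so a practical method would need further ideas.

Our results do not determine the threshold for proportional costs with many primary nodes. Nor do they determine it for a fixed number of tiers with unrestricted requirements. In that case, if P ≠ NP, the threshold is at least $\theta+L-1$ by Theorem 11, where $\theta$ is the threshold for the family of all patterns. It is at most $2L$, by applying Jain's algorithm to each tier. It remains open whether extensive partial back-up can make a tier add more than one to the threshold.
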